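# Mechanism Design with Limited Commitment: No Computable Number of Messages Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doval and Skreta (2022) study a designer who faces one privately informed agent and commits only to short-term mechanisms. They show that every equilibrium outcome is also an outcome of a *canonical* game, in which the agent's messages are type reports. I show that the converse fails and that no computable bound on the number of messages restores it. Types, allocations, the horizon, and input message sets are finite throughout. For every $k\geq2$, there is an open set of environments with two types and four periods in which the designer can earn at least 1 if his mechanisms have at most $k$ messages, but earns almost nothing in every equilibrium if they may have any number. With six types and three periods, and allowing exact indifferences, it is undecidable whether his best equilibrium payoff is 0 or 1, even when it is known to be 1 in the canonical game. With at most two periods, the canonical game gives the right value whenever an equilibrium exists.

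**Keywords:** *mechanism design, limited commitment, revelation principle, indirect mechanisms, undecidability*

**JEL classification:** D82, D86

## 1 Introduction

A designer who cannot commit to long-term contracts chooses a new mechanism in every period. A model of limited commitment must therefore say which mechanisms he may choose from. Doval and Skreta (2022), henceforth DS, made this choice look innocuous. They show that any equilibrium outcome, whatever message sets the designer has, is also an equilibrium outcome of a *canonical game*. In that game the agent's input is a type report and the mechanism's public output is a posterior belief. The search for the designer's best outcome then becomes a problem of mechanism and information design.

This paper asks whether the converse holds. Suppose the analyst has found an equilibrium of the canonical game. Does its outcome survive if the designer is free to write mechanisms with more messages than there are types? If not, how many messages must the analyst allow for? Nothing in an application limits the length of a menu to the number of types, so an outcome that relies on such a limit relies on a form of commitment.

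The starting point is that a mechanism plays two roles in these games. On the equilibrium path, it needs one suitable continuation equilibrium, and type reports can replicate that equilibrium. As a deviation, it upsets an outcome only if *all* of its continuation equilibria are profitable. Extra messages can remove the unprofitable ones. This makes the designer harder to punish and his promises harder to believe.

The first result is that no bound in terms of the number of types and the horizon is adequate, even for generic payoffs. For every $k\geq2$, Theorem 1 gives an open set of environments with two types and four periods in which the relationship is profitable when the designer has at most $k$ messages. With enough messages, it never starts. Proposition 1 shows that in three periods a single extra message can have this effect, again on an open set.

The second result is that the analyst cannot repair the problem by computing a suitable number of messages from the primitives. Theorem 2 constructs environments with six types and three periods in which the designer's best payoff in the canonical game is 1. When he may use any finite message set, his best payoff is either 0 or 1, and no algorithm can tell which. Unlike the first result, this one uses exact indifferences.

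Three periods is the shortest horizon at which the value can be affected. Proposition 2 shows that with at most two periods, extra messages leave the designer's best payoff unchanged as long as an equilibrium exists.

**Related Literature:** The paper contributes to the literature on revelation principles under limited commitment (Bester and Strausz, 2001, 2007; DS). Theorem 1 in DS equates the outcomes of the canonical game with the *union*, over collections of message sets, of the equilibrium outcomes. A working-paper version (Doval and Skreta, 2020, Theorem 1) asserted equality for each collection. The results here contradict that stronger assertion. They leave intact the published theorem, as well as Theorem 2 in DS, which concerns uncountable type spaces. I know of no earlier analysis of how the equilibrium outcomes vary with the collection.

That extra messages can remove unwanted equilibria is a classical idea in implementation theory (Mookherjee and Reichelstein, 1990). Whitmeyer (2026) uses it, with two agents, to show that the static revelation principle holds universally only for a designer who expects his favorite equilibrium. Here there is one agent and the designer does select his favorite equilibrium. Worst equilibria matter because they serve as punishments, so extra messages hurt him. Iakovlev (2026) studies worst equilibria under probabilistic commitment and finds conditions under which two messages are enough.

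With competing principals, an agent's knowledge of rival mechanisms enlarges what she may be asked to report (Epstein and Peters, 1999). Peters (2001) and Han (2007) study whether equilibria of such games survive deviations to richer mechanisms. In this paper the rival is the designer's future self.

Theorem 2 rests on Hooper (1966) and on the standard encoding of Turing machines by affine maps of the plane (Moore, 1990; Blondel et al., 2001). It also uses two familiar tools: the spherical scoring rule, and the separation argument that yields a Lyapunov function when no invariant measure exists.

**Organization:** Section 2 describes the model and an example. Section 3 shows that the converse fails on open sets of environments. Section 4 presents the undecidability result and the two-period case. Section 5 concludes. All proofs are in Appendices A–C.

## 2 Model

**Primitives:** The model is that of DS. A principal (he) and an agent (she) interact for $T<\infty$ periods. The agent's type $\theta$ is drawn once, from a full-support prior on a finite set $\Theta$ with $N\geq2$ elements. Each period produces an allocation in a finite set $A$. Feasibility may depend on past allocations, and an outside option $a^*$ is always feasible. The principal's payoff $W$ and the agent's payoff $U$ depend on the type and the sequence of allocations.

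These data form an *environment*. A set of environments is *open* if its members differ only in $(W,U)$, and these payoffs range over an open set. I say that the game *ends* when only $a^*$ is feasible from then on.

**Mechanisms:** A mechanism consists of a finite set $M$ of input messages and a map $\varphi:M\to\Delta(S\times A)$, where $S=\Delta(\Theta)$ is the set of outputs. Unless qualified, "message" means input message.

**Mechanism-selection games:** For $k\in\{N,N+1,\dots,\infty\}$, each period of the game $G_k$ runs as follows. The players observe a public randomization device. The principal offers a feasible mechanism with $M=\{1,\dots,n\}$, for some finite $n$ with $N\leq n\leq k$. The agent either rejects publicly, in which case $a^*$ is implemented, or privately sends a message. In the latter case the output and the allocation are drawn from $\varphi$ and publicly observed.

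Smaller menus are obtained by duplicating messages. The game $G_N$ is the canonical game of DS.

**Equilibrium:** The solution concept is Perfect Bayesian equilibrium (PBE), as in DS. The principal and all types of the agent are sequentially rational at every history. Beliefs follow Bayes' rule where possible, including after deviations by the principal.

**Equilibrium outcomes:** Let $\mathcal O_k$ be the set of distributions over types and allocation sequences induced by PBE of $G_k$. Let $\Pi_k$ be the supremum of the principal's payoff over $\mathcal O_k$. Theorem 1 in DS implies
$$\mathcal O_k\subseteq\mathcal O_N,\qquad\text{and hence}\qquad \Pi_k\leq\Pi_N. \tag{1}$$

The following example illustrates why the inequality can be strict.

**Example 1.** There are three periods. The agent is good ($G$) with probability $1/3$ and bad ($B$) otherwise. In period 1 the allocation is either *entry*, which costs the agent 1, or $a^*$, which ends the game with zero payoffs.

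After entry, the period-2 allocation is nothing ($n$), a perk ($p$), a test ($t$), a reward ($r$), or $a^*$. After a test, the period-3 allocation is a *grant* or $a^*$. After any other allocation the game ends. Payoffs, before the entry cost, are:

| Path | $U$, type $G$ | $U$, type $B$ | $W$, type $G$ | $W$, type $B$ |
|---|---|---|---|---|
| $n$ | 0 | 0 | 0 | 1 |
| $p$ | 0.05 | −0.05 | 0 | 1 |
| $t$, no grant | −0.9 | −1.1 | 0 | 1 |
| $t$, grant | 0.1 | −0.1 | 1 | 0 |
| $r$ | 6 | 6 | 0 | 0 |
| $a^*$ | −2 | −2 | 0 | 0 |

The principal wants to make the grant to the good type only. The agent enters only if she expects the reward often enough.

### 2.1 Discussion

**Finite input sets:** DS also allow countably infinite input sets. The principal could then offer a menu with no best element, and equilibrium could fail to exist for that reason alone. I exclude such menus, and I prove existence in every game that I construct.

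**Outputs:** Every uncountable Polish space is Borel isomorphic to $\Delta(\Theta)$, so fixing $S$ loses nothing. In particular, the equilibria constructed below deter deviations that garble the agent's message in any way.

## 3 Failure of the converse

The first result shows that (1) can remain strict when the canonical game is enlarged by any fixed number of messages.

**Theorem 1.** *For every integer $k\geq2$, there are an integer $K$ and a nonempty open set of environments with two types and four periods in which every $G_j$ has a PBE and*
$$\Pi_j\geq1\quad\text{for }2\leq j\leq k,\qquad\qquad \Pi_j\leq\tfrac1{100}\quad\text{for }K\leq j\leq\infty.$$

As in Example 1, the agent enters only if she expects a reward in period 2, and the principal is then tempted to screen her instead. I review the steps of the proof.

**A range of continuation equilibria:** The last two periods form a signaling game that matters little to the principal. Its equilibria give both types almost the same payoff, which can lie anywhere in an interval. By choosing a different equilibrium after each period-2 allocation, one can move the agent's preferences over those allocations throughout a box. The two types' preferences differ only slightly.

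**Few messages can be made to pool:** A menu divides the box into regions according to the option the agent chooses. The types separate only near a boundary between regions. With $k$ messages there are few boundaries, so some point of the box is far from all of them. The corresponding continuation equilibrium pools the types and makes the deviation unprofitable.

**Many messages always separate:** A long enough menu responds almost smoothly to the agent's preferences. It separates the types at every point of the box, so no continuation equilibrium deters it. The principal can then no longer promise the reward with high enough probability, and the agent stays out. This argument applies at every belief he may hold in period 2, so disclosure in period 1 does not help.

### 3.1 A third message at work

In Example 1, one extra message is enough.

**Proposition 1.** *For all payoffs in a neighborhood of those in Example 1, $\Pi_2\geq3/4$. For every $3\leq k\leq\infty$, the game $G_k$ has a PBE, and entry has probability zero in all of them.*

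With two messages, a principal who withholds the reward and tries to screen can be deterred. Either both types send the same message, or the bad type imitates the good type enough that the test conveys little.

Now consider a menu with three options: nothing, the test, and the perk combined with a small chance of the test. Whatever the agent expects after the test, the bad type chooses nothing, and the good type prefers the third option to nothing. The test is therefore on the path and identifies the good type, so it is followed by the grant. The good type then chooses the test outright.

The third message is never sent. It serves only to fix the principal's belief after the test. With it he secures his first-best payoff in period 2, so he will not give the reward.

## 4 Undecidability

Theorem 1 leaves open the possibility of a bound that depends on the whole environment. This section rules out every computable bound.

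A configuration of a Turing machine consists of a state and an arbitrarily inscribed two-way infinite tape with a head position. The machine is *immortal* if it runs forever from some configuration. Hooper (1966) proves that no algorithm decides whether a given machine is immortal.

**Theorem 2.** *There is an algorithm that converts any Turing machine into an environment with six types, three periods, and rational data, in which every $G_k$ has a PBE, $\Pi_6=1$, and the following hold:*

1. *If the machine has a run of $k\geq6$ steps, then $\Pi_k=1$.*
2. *If the machine is immortal, then $\Pi_\infty=1$.*
3. *If the machine is not immortal, then there is a finite $K$ such that $\Pi_k=0$ for $K\leq k\leq\infty$.*

**Corollary 1.** *For environments with six types, three periods, and rational data, no algorithm computes $\Pi_\infty$ with error less than $1/2$. Nor does any algorithm compute a finite $k$ with $\Pi_k=\Pi_\infty$, even on the environments in which such a $k$ exists.*

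The proof has three parts.

**Menus as Lyapunov functions:** In period 2 the principal can bet on which of two types he faces. Their preferences depend on the continuation equilibrium. When the first type's preferences encode a configuration $c$ of the machine, the second type's encode its successor $c'$.

A menu assigns a stake $f(c)$ to an agent with preferences $c$. The bet is profitable in every continuation equilibrium only if $f(c)>f(c')$ at every step. A menu with $k$ messages has at most $k$ stakes, so it cannot achieve this along a run of $k$ steps. If the machine is not immortal, a continuous such $f$ exists, and a finite menu approximates it.

**Public randomization:** The main obstacle is that the set of continuation payoffs is convex. It contains mixtures of steps, which need not be steps. Continuation play may also differ across allocations and across types. The other four types deal with these possibilities. They form two pairs that can be made indistinguishable only if continuation play describes a single step of the machine.

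**From a small gain to a large loss:** The gain from betting may be tiny. The environment is therefore built so that entry requires the principal's period-2 payoff to be exactly zero and his belief to be exactly the prior. Any gain that he can secure at the prior then rules out entry.

### 4.1 Two periods

All the constructions above use one period for the deviation, at least one after it to create multiple equilibria, and one before it in which credibility matters. Shorter horizons leave the value unaffected.

**Proposition 2.** *If $T\leq2$ and $G_k$ has a PBE, then $\Pi_k=\Pi_N$.*

## 5 Conclusions and Further Directions

Type reports suffice to describe what a designer with limited commitment does in equilibrium, but not what he is tempted to do. With three or more periods, the canonical game gives an upper bound on his payoff. To show that the bound is attained, the analyst must check deviations to longer menus, and no general algorithm performs this check.

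The environments here have finitely many allocations and no unrestricted transfers. I do not know whether the gap arises in the durable-good model. I also do not know whether undecidability persists with fewer than six types, or for generic payoffs.

## References

Bester, H. and R. Strausz (2001): "Contracting with Imperfect Commitment and the Revelation Principle: The Single Agent Case," *Econometrica*, 69, 1077–1098.

Bester, H. and R. Strausz (2007): "Contracting with Imperfect Commitment and Noisy Communication," *Journal of Economic Theory*, 136, 236–259.

Blondel, V. D., O. Bournez, P. Koiran, and J. N. Tsitsiklis (2001): "The Stability of Saturated Linear Dynamical Systems Is Undecidable," *Journal of Computer and System Sciences*, 62, 442–462.

Dellacherie, C. and P.-A. Meyer (1982): *Probabilities and Potential B*, North-Holland.

Doval, L. and V. Skreta (2020): "Mechanism Design with Limited Commitment," arXiv:1811.03579, version dated August 27, 2020.

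Doval, L. and V. Skreta (2022): "Mechanism Design with Limited Commitment," *Econometrica*, 90, 1463–1500.

Epstein, L. G. and M. Peters (1999): "A Revelation Principle for Competing Mechanisms," *Journal of Economic Theory*, 88, 119–160.

Han, S. (2007): "Strongly Robust Equilibrium and Competing-Mechanism Games," *Journal of Economic Theory*, 137, 610–626.

Hooper, P. K. (1966): "The Undecidability of the Turing Machine Immortality Problem," *Journal of Symbolic Logic*, 31, 219–234.

Iakovlev, A. (2026): "Adversarial Elicitation," arXiv:2602.13645.

Mookherjee, D. and S. Reichelstein (1990): "Implementation via Augmented Revelation Mechanisms," *Review of Economic Studies*, 57, 453–475.

Moore, C. (1990): "Unpredictability and Undecidability in Dynamical Systems," *Physical Review Letters*, 64, 2354–2357.

Peters, M. (2001): "Common Agency and the Revelation Principle," *Econometrica*, 69, 1349–1372.

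Whitmeyer, M. (2026): "Principal Revelations of the Revelation Principle," arXiv:2611.30612.

## Appendix A: Collected definitions and notation

**Conventions:** An *option* is a message or rejection. To *offer a lottery* is to offer a mechanism with a constant output in which every message gives that lottery.

In the equilibria constructed below, the agent's strategy depends only on her type and the public history. Unless stated otherwise, she takes her first best option, with rejection listed last.

Posteriors are computed from the densities of $\varphi(\cdot|m)$ with respect to $\sum_{m'}\varphi(\cdot|m')$. These densities can be chosen jointly measurable in the mechanism and its outcome (Dellacherie and Meyer, 1982, Theorem V.58). Every other selection is the first suitable element of a countable list or the first crossing of a monotone function. The constructed strategies are therefore measurable.

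In an arbitrary PBE, the principal's strategy depends only on the public history. Hence the agent's continuation value depends only on her type and the public history.

**Entry:** In each environment below, the period-1 allocation is entry or $a^*$, and $a^*$ ends the game.

**Lemma A.1.** *In any such environment and any $G_k$:*

*(i) Suppose that, at the prior, the game after entry has a PBE that the principal and every type weakly prefer to no entry. Then $G_k$ has a PBE in which entry is certain and is followed by that equilibrium.*

*(ii) Suppose that, at some belief, the game after entry has a PBE that is worse for every type than no entry. Then $G_k$ has a PBE.*

*(iii) In any PBE in which entry has positive probability, the agent's expected gain over her no-entry payoff, conditional on entry, is nonnegative.*

*Proof.* For (i), use the given continuation after every entry. All types send the first message with the highest probability of entry, beliefs stay at the prior, and the principal offers certain entry. For (ii), all types reject every period-1 mechanism, and entry is followed by the given belief and continuation. Part (iii) holds because each type can reject in period 1. ∎

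**Grants:** Suppose the last-period allocation is a grant or $a^*$, and all types strictly prefer the grant. In any mechanism, every type obtains the highest grant probability on the menu. The principal therefore makes the grant if his expected gain from it is positive and withholds it if the gain is negative. If the gain is zero, any grant probability is an equilibrium.

## Appendix B: Proof of Theorem 1

Let $\eta=1/(24k^2)$, $\gamma=\eta/400$, and $\delta=\gamma/10$. The types $G$ and $B$ are equally likely. Baseline payoffs add up across periods, and no entry gives zero to both players.

Entry costs the agent $3-\gamma/2$. After entry, period-2 payoffs are:

| $z$ | Agent, $u_G(z)$ | Agent, $u_B(z)$ | Principal, type $G$ | Principal, type $B$ |
|---|---|---|---|---|
| $h$ | $\eta$ | 0 | 2 | 0 |
| $\ell$ | 0 | 0 | 0 | 2 |
| $a^*$ | −2 | −2 | 1 | 1 |
| $r$ | 3 | 3 | $1+\gamma$ | $1+\gamma$ |

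After $r$ the game ends. After $h$, $\ell$, or $a^*$, the period-3 allocation is either $a^*$, which ends the game, or a test, which costs the agent 1. After a test, the period-4 allocation is $a^*$ or a grant. The grant gives the agent 2. It gives the principal $2\delta$ if the type is $G$ and $-\delta$ if the type is $B$.

The open set consists of all $(W,U)$ that differ from the baseline by less than $\varepsilon$ for every type and path. Here $\varepsilon<\delta/4$, and Step 3 may reduce it further. The agent's values below exclude the entry cost.

**Step 1: Continuation equilibria.** At the uniform belief, and for each $q\in[0,1]$, define an equilibrium $E(q)$ of the last two periods. The principal offers the test with probability $q$. Both types accept, and the grant follows the test. Both types reject any other period-3 mechanism. Acceptance of such a mechanism leads to the belief that the type is $B$, and so to no grant.

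Rejection is optimal because a test without a grant is worse than $a^*$. The principal does not deviate, because at the uniform belief the test followed by the grant gives him at least $\delta/2-2\varepsilon>0$ more than $a^*$.

Suppose that each $z\in\{h,\ell,a^*\}$ is followed by $E(q_z)$, and put $q_r=0$. Then each type's value of $z$ is within $\eta+\varepsilon\leq2\eta$ of $u_B(z)+q_z$.

**Step 2: At most $k$ messages.** Take a period-2 mechanism with at most $k$ messages. Counting rejection, its options induce at most $k+1$ lotteries over allocations. Let $d\neq0$ be the difference between two of them.

The coordinates of $d$ sum to zero, so $|d_r|\leq\|d\|_1/2$. Thus $|d_z|\geq\|d\|_1/6$ for some $z\neq r$. Integrating first over this coordinate shows that the set of $(q_h,q_\ell,q_{a^*})\in[0,1]^3$ satisfying
$$|d\cdot(u_B+q)|\leq2\eta\|d\|_1 \tag{B.1}$$
has volume at most $24\eta=1/k^2$.

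There are at most $k(k+1)/2<k^2$ pairs of options. Hence (B.1) fails for all pairs on a nonempty relatively open subset of the cube. Take the first rational point $q$ of this subset, in a fixed enumeration.

Use $E(q_z)$ after allocation $z\neq r$, whatever the output, and use $E(q_{a^*})$ after rejection. By Step 1, both types rank the options as $u_B+q$ does, so they choose the same option. The uniform belief after every outcome is then consistent with Bayes' rule.

At that belief, any $z\neq r$ gives the principal at most $1+\delta/2+\varepsilon$, whereas $r$ gives him at least $1+\gamma-\varepsilon$. It is therefore optimal for him to offer $r$, which both types accept. After paying for entry, each type has at least $\gamma/2-\varepsilon>\varepsilon$. Lemma A.1(i) gives $\Pi_j\geq1$ for $j\leq k$.

**Step 3: Many messages.** Consider the period-2 mechanism with a constant output whose messages form an evenly spaced grid in $[-1/3,1/3]$, containing 0 and both endpoints. Message $x$ gives $h$, $\ell$, and $a^*$ with respective probabilities
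$$\tfrac12+x-x^2,\qquad \tfrac12-x-x^2,\qquad 2x^2 .$$

Fix any PBE and any history at which this mechanism is offered. Let $y_z$ be the highest expected *baseline* payoff that the agent can obtain in periods 3 and 4 after outcome $z$, against the principal's strategy. It lies in $[0,1]$ and does not depend on her type. Her actual value $v_\theta(z)$ is within $\varepsilon$ of $u_\theta(z)+y_z$.

She participates, since rejection gives at most $-1+\varepsilon$ and $x=0$ gives at least $-\varepsilon$. With values $v$, her payoff is a strictly concave quadratic in $x$, with peak
$$\xi(v)=\frac{v(h)-v(\ell)}{2\,[v(h)+v(\ell)-2v(a^*)]}.$$
On the box $v(h)\in[0,1+\eta]$, $v(\ell)\in[0,1]$, $v(a^*)\in[-2,-1]$, we have
$$|\xi|\leq\frac{1+\eta}4<\frac13,\qquad \frac{\partial\xi}{\partial v(h)}=\frac{v(\ell)-v(a^*)}{[v(h)+v(\ell)-2v(a^*)]^2}\geq\frac1{49}.$$
Thus $\xi(u_G+y)-\xi(u_B+y)\geq\eta/49$.

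The agent chooses a grid point nearest to $\xi(v_\theta)$, and $\xi$ is uniformly continuous near the box. Fix a large number $K$ of grid points and a small $\varepsilon$ so that, for every $y$, the expected messages satisfy $x_G-x_B\geq\eta/60$.

Let $\mu$ be the probability that the principal assigns to $G$. His baseline period-2 payoff from this mechanism is
$$1+2\mu x_G-2(1-\mu)x_B=1+(x_G-x_B)+(2\mu-1)(x_G+x_B)\geq1+\frac\eta{60}-\frac23|2\mu-1| .$$
If $|2\mu-1|\leq\eta/100$, this is at least $1+\eta/100=1+4\gamma$. Otherwise he can offer $h$ or $\ell$, which is accepted and gives $1+|2\mu-1|\geq1+4\gamma$. The later periods and the perturbation cost him at most $\delta+\varepsilon$. So in any PBE of $G_j$ with $j\geq K$, his payoff at every period-2 history after entry is at least $1+3\gamma$.

Let $\rho$ be the probability, at such a history, that the allocation is not $r$. His payoff is at most
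$$(1-\rho)(1+\gamma)+\rho(2+2\delta)+\varepsilon\leq1+\gamma+\rho+\varepsilon,$$
so $\rho\geq\gamma$. The agent's baseline payoff is 3 after $r$ and less than 2 otherwise. Conditional on entry, and net of its cost, she therefore expects at most
$$(3-\gamma+\varepsilon)-(3-\gamma/2)<-\varepsilon .$$
By Lemma A.1(iii), entry has probability zero. Hence $\Pi_j\leq\varepsilon<1/100$.

**Step 4: Existence.** In any $G_j$, let the principal believe that the type is $B$ at every history after entry. He makes no grants, and the agent rejects every period-3 mechanism. In period 2 she best responds and he offers $\ell$. This is accepted, and it is his best allocation at that belief. Both types lose from entry, so Lemma A.1(ii) applies. ∎

### B.1 Proof of Proposition 1

Let all payoffs be within a sufficiently small $\varepsilon$ of those in Example 1.

**Two messages.** Take any two-message mechanism in period 2, at the prior. I construct a continuation equilibrium that gives the principal less than $3/4$. Participation is always optimal, because $a^*$ is each type's worst path.

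Let $D_\theta$ be type $\theta$'s gain from message 1 over message 2 if no grant is ever made. Suppose first that one message is then weakly best for both types. Let both send it, and keep the belief at the prior after every output. No grant is made, and the principal obtains at most $2/3+\varepsilon$.

Otherwise, label the messages so that $D_G>0>D_B$. On every path the difference between the two types' payoffs lies in $[-2\varepsilon,0.2+2\varepsilon]$, so
$$-D_B<D_G-D_B\leq0.2+4\varepsilon .$$

Let $g_\theta\geq1-2\varepsilon$ be type $\theta$'s gain from the grant. Let $w_G$ be the principal's gain from a grant to $G$, let $w_B$ be his loss from a grant to $B$, and put $\kappa=w_G/(2w_B)\in(0,1)$. Let $\nu$ be the restriction of $\varphi(\cdot|1)+\varphi(\cdot|2)$ to $S\times\{t\}$. Write $\varphi_1,\varphi_2$ for the corresponding densities, with $\varphi_1+\varphi_2=1$.

For $c\in[0,\kappa]$, let $G$ send message 1, and let $B$ send it with probability $s=(\kappa-c)/(1-c)$. A grant is optimal if and only if $\kappa\varphi_1\geq s\varphi_1+(1-s)\varphi_2$, that is, if and only if $\varphi_2\leq c\varphi_1$. Let the principal make the grant with probability $q$ at ties. Message 1 then raises the probability of a grant by
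$$H(c,q)=\int(\varphi_1-\varphi_2)\big(\mathbf 1[\varphi_2<c\varphi_1]+q\,\mathbf 1[\varphi_2=c\varphi_1]\big)\,d\nu .$$

Since $c<1$, this function is nonnegative and lexicographically nondecreasing, with $H(0,0)=0$. It skips no value, because $H(\cdot,1)$ is right-continuous with left limits $H(\cdot,0)$.

Choose the first $(c,q)$ at which $D_B+g_BH=0$. If there is none, choose $(\kappa,1)$. In the first case $B$ is indifferent. In the second, $s=0$ and she prefers message 2. Type $G$ prefers message 1 in both cases. We thus have an equilibrium with $H\leq(0.2+4\varepsilon)/(1-2\varepsilon)$.

The two types' grant probabilities satisfy $\pi_G-\pi_B=(1-s)H\leq H$. The principal's payoff is therefore at most
$$\tfrac13\pi_G+\tfrac23(1-\pi_B)+\varepsilon\leq\tfrac23+\tfrac13H+\varepsilon<\tfrac34 .$$

On the path, let him offer the following mechanism. Either report gives $r$ with probability $1/5$. Otherwise, report $G$ gives $t$ and report $B$ gives $n$. The test is followed by the grant, and truthtelling is strictly optimal. The principal obtains at least $4/5-\varepsilon>3/4$, so the continuations above deter every other mechanism. Each type obtains at least $1/5-\varepsilon$ net of the entry cost. Lemma A.1(i) gives $\Pi_2\geq3/4$.

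**Three or more messages.** Consider the mechanism with a constant output and three messages. The first gives $n$, and the second gives $t$. The third gives $t$ with probability $1/40$ and $p$ otherwise. The comparisons below are strict at the baseline payoffs, so they persist for small $\varepsilon$.

Whatever follows the test, $B$ obtains at most $-0.05$ from the last two messages, so she sends the first. Type $G$ obtains at least $\frac{39}{40}(0.05)-\frac1{40}(0.9)>0$ from the third message, so she sends one of the last two.

If $G$ has positive probability, Bayes' rule assigns her probability one after the test, and the grant follows. She then obtains $0.1$ from the second message and $0.05125$ from the third, so she sends the second. The principal thus secures $1-\varepsilon$ at every belief.

His payoff is at most $\varepsilon$ after $r$ and at most $1+\varepsilon$ otherwise. So in any PBE, $r$ has probability at most $2\varepsilon$ at every period-2 history after entry. The agent's expected net payoff conditional on entry is then at most $12\varepsilon+0.1+\varepsilon-1<-\varepsilon$. Lemma A.1(iii) rules out entry.

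For existence, let the principal believe that the type is $B$ at every history after entry. He makes no grants and offers whichever of $n,p,t$ is best for him at that belief. Both types accept and lose from entry, so Lemma A.1(ii) applies. ∎

## Appendix C: Proofs of Section 4

### C.1 Machines and rectangles

A *rectangle system* is a finite list of pairs $(D_j,\tilde D_j)$, $j=1,\dots,J$, of nondegenerate closed axis-parallel rectangles in $(0,\infty)^2$ with rational corners. Write $c\to c'$ if, for some $j$, the point $c$ lies in $D_j$ and $c'$ is its image under the coordinatewise increasing affine bijection from $D_j$ to $\tilde D_j$. This relation is compact. A *trajectory* is a finite or infinite sequence $c_0\to c_1\to\cdots$.

The next lemma is the standard encoding, included for completeness.

**Lemma C.1.** *From a Turing machine one can compute a rectangle system that has a trajectory of a given length, finite or infinite, if and only if the machine has a run of that length.*

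*Proof.* Let the states be $1,\dots,Q$ and the symbols $0,\dots,\sigma-1$. The maps $g_a(x)=(2a+1+x)/(2\sigma+1)$ send $[0,1]$ onto disjoint subintervals of $[0,1]$.

Define an infinite word $w(x)$ for each $x\in[0,1]$ by the recursion $w(g_a(x))=a\,w(x)$, with $w(x)=000\cdots$ if $x$ lies in none of these subintervals. The point $(2q+x,1+x')$ represents the configuration with state $q$, with $w(x)$ read leftward from the cell to the left of the head, and with $w(x')$ read rightward from the scanned cell.

Take an instruction that, in state $q$ and reading $a$, writes $a'$ and enters state $q'$. If it moves right, include the map
$$(2q+x,\ 1+g_a(x'))\mapsto(2q'+g_{a'}(x),\ 1+x').$$
If it moves left, include for each symbol $a''$ the map
$$(2q+g_{a''}(x),\ 1+g_a(x'))\mapsto(2q'+x,\ 1+g_{a''}(g_{a'}(x'))).$$
As $x,x'$ range over $[0,1]$, each is a coordinatewise increasing affine bijection between rectangles. Each sends a point representing a configuration to a point representing its successor. Trajectories therefore give runs.

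Conversely, encode a word $a_1a_2\cdots$ by $\lim_n g_{a_1}\circ\cdots\circ g_{a_n}(0)$. This turns runs into trajectories. ∎

Given a machine, add seven new states, disconnected from the old ones, through which the head moves right six times and halts. This does not affect immortality, and it ensures a run of six steps. Fix the rectangle system of the enlarged machine.

### C.2 The environment

The types $1,1',2,2',3,3'$ are equally likely. No entry gives zero payoffs, and at entry the agent pays the principal 1. In the rest of the proof of Theorem 2, $U$ and $W$ denote payoffs after entry, excluding this payment.

There are three *projects* $z\in\{L,R,C\}$ and six *bets* $(i,\pm)$, $i=1,2,3$. A project is followed in period 3 by $a^*$ or by a *term* $y=(j,e)\in\{1,\dots,J\}\times\{0,1\}$. There are also a reward $r$, which may be followed by a gift or by a guess $\hat\theta\in\Theta$, and a debt $d$. The feasible paths and their payoffs are:

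| Period 2 | Period 3 | $U$ | $W$ |
|---|---|---|---|
| $a^*$ | (ends) | 0 | 0 |
| bet $(i,\pm)$ | (ends) | 0 | $\pm(\mathbf 1[\theta=i]-\mathbf 1[\theta=i'])$ |
| project $z$ | term $y$ | $u_\theta(z,y)$ | 0 |
| project $z$ | $a^*$ | 0 | −1 |
| $r$ | gift | 2 | −2 |
| $r$ | guess $\hat\theta$ | 0 | $-2+\mathbf 1[\theta=\hat\theta]-\frac16$ |
| $r$ | $a^*$ | −1 | −3 |
| $d$ | repay | 0 | 2 |
| $d$ | $a^*$ | 0 | 0 |

Index the coordinates of the plane by $L$ and $R$. Let $c^{j0}$ and $c^{j1}$ be the lower-left and upper-right corners of $D_j$. Define $\tilde c^{j0}$ and $\tilde c^{j1}$ likewise for $\tilde D_j$. The payoff $u_\theta(z,(j,e))$ is $\alpha$ times the entry below, where the rational $\alpha>0$ is small enough that all these payoffs lie in $(0,1)$.

| Type | $z=L$ | $z=R$ | $z=C$ |
|---|---|---|---|
| $1$ | $c^{je}_L$ | $c^{je}_R$ | 1 |
| $1'$ | $\tilde c^{je}_L$ | $\tilde c^{je}_R$ | 1 |
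| $2$ | $j$ | $j$ | 1 |
| $2'$ | 1 | 1 | $1/j$ |
| $3$ | $1/j$ | $1/j$ | 1 |
| $3'$ | 1 | 1 | $j$ |

On every path,
$$W+2U\leq2,\qquad\text{with equality only at }(r,\text{gift})\text{ and }(d,\text{repay}). \tag{C.1}$$
If entry has positive probability in a PBE, Lemma A.1(iii) gives $\mathbb E[U\mid\text{entry}]\geq1$. Then $\mathbb E[W\mid\text{entry}]\leq0$ by (C.1). Hence $\Pi_k\leq1$ for all $k$.

**Default continuations:** Fix a lottery $\lambda^z$ over terms for each project $z$. The following period-3 play is an equilibrium at every belief.

- After $z$, the principal offers $\lambda^z$ and the agent best responds to any mechanism. He obtains 0, his highest feasible payoff.
- After $r$, he offers to guess the first most likely type. All types have the same preferences and choose the same option in any mechanism, so he cannot do better.
- After $d$, the agent, who is indifferent, rejects every mechanism.

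Under these continuations the agent values project $z$ at $u_\theta(z,\lambda^z)>0$ and every other period-2 allocation at zero. The principal obtains at most zero from every allocation other than a bet.

**Existence:** Let the principal offer $d$ and then repayment. The agent accepts $d$ and best responds in period 3, so she repays. Use a default continuation after every other period-2 mechanism. The principal obtains his highest feasible payoff, $W=2$, and every type loses from entry. By Lemma A.1(ii), every $G_k$ has a PBE.

### C.3 Long trajectories deter deviations

**Lemma C.2.** *If there is a trajectory of $k\geq6$ steps, then $\Pi_k=1$. If there is an infinite trajectory, then $\Pi_\infty=1$.*

*Proof.* At the prior, let the principal offer $r$ and $d$ with equal probabilities. After $d$ the agent repays. After $r$ the principal offers the gift, and all types respond alike to any mechanism. The gift is optimal because the belief is uniform. Every type obtains $U=1$ in expectation, and the principal obtains $W=0$. By Lemma A.1(i), it remains to deter every other period-2 mechanism.

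Take such a mechanism with at most $k$ messages, and a trajectory $c_0\to\cdots\to c_k$. For each message $m$, let $p_m\in\mathbb R^3_+$ list the probabilities of the projects. Let $b^i_m$ be the probability of bet $(i,+)$ minus that of bet $(i,-)$. For $v\in\mathbb R^3_{++}$, let $m(v)$ be the first message that maximizes $p_m\cdot v$. Rescaling $v$ does not change $m(v)$.

Two of the $k+1$ messages $m_n=m((c_n,1))$ coincide. The sequence $b^1_{m_n}$ is therefore not strictly decreasing. Take the first $n$ with $b^1_{m_n}\leq b^1_{m_{n+1}}$, and let $j$ be the first index that realizes the step $c_n\to c_{n+1}$.

Choose $\lambda^L$ and $\lambda^R$ on $\{(j,0),(j,1)\}$ so that type 1 values $L$ and $R$ at the coordinates of $\alpha c_n$. Let $\lambda^C$ put probability one on $(j,0)$. Under the resulting default continuation, types $1$ and $1'$ have project values
$$v_1=\alpha(c_n,1),\qquad v_{1'}=\alpha(c_{n+1},1).$$
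Moreover, $v_2=j\,v_{2'}$ and $v_{3'}=j\,v_3$.

Each type $\theta$ optimally participates and sends $m(v_\theta)$. Types $2$ and $2'$ send the same message, as do types $3$ and $3'$. The principal's payoff is at most
$$\frac16\sum_{i=1}^3\Big(b^i_{m(v_i)}-b^i_{m(v_{i'})}\Big)=\frac16\big(b^1_{m_n}-b^1_{m_{n+1}}\big)\leq0 .$$
With an infinite trajectory, the same argument applies to every finite mechanism. ∎

### C.4 Without an infinite trajectory, some deviation cannot be deterred

Let $\mathcal V$ be the set of arrays $v=(v_\theta(z))$, indexed by types and projects, for which there are lotteries $\lambda^z_\theta$ over terms such that
$$v_\theta(z)=u_\theta(z,\lambda^z_\theta)\geq u_\theta(z,\lambda^z_{\tau})\qquad\text{for all }\theta,\tau\in\Theta\text{ and all }z. \tag{C.2}$$
This set is nonempty and compact, and its arrays have positive entries. Write $\hat v_\theta=v_\theta/\|v_\theta\|_2$.

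**Lemma C.3.** *Suppose there is a probability measure on $\mathcal V$ under which $\hat v_i$ and $\hat v_{i'}$ have the same distribution for $i=1,2,3$. Then there is an infinite trajectory.*

*Proof.* Divide all values by $\alpha$. By hypothesis, the ratio vector $(v_\theta(L),v_\theta(R))/v_\theta(C)$ has the same distribution for $\theta=i$ as for $\theta=i'$. For $i=2,3$, this says that
$$(v_i(L),v_i(R))\quad\text{is distributed as}\quad\frac{1}{v_{i'}(C)}\,(1,1).$$
In particular, $v_2(L)=v_2(R)$ almost surely. Taking expected logarithms and summing over $i=2,3$ gives, for $z\in\{L,R\}$,
$$\mathbb E\log\big(v_2(z)v_3(z)\big)+\mathbb E\log\big(v_{2'}(C)v_{3'}(C)\big)=0 . \tag{C.3}$$

For every type $\theta$ and $z\in\{L,R\}$, condition (C.2) and the Cauchy–Schwarz inequality give
$$v_2(z)v_3(z)\geq\mathbb E_{\lambda^z_\theta}[j]\ \mathbb E_{\lambda^z_\theta}[1/j]\geq1 . \tag{C.4}$$
In the same way, $v_{2'}(C)v_{3'}(C)\geq1$. So (C.3) forces equality throughout (C.4), almost surely.

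Equality in the second inequality means that $j$ is constant under $\lambda^z_\theta$. Equality in the first means that this constant is $v_2(z)$. Since $v_2(L)=v_2(R)$, a single index $j$ is used by all types after both $L$ and $R$.

Given this $j$, types $1$ and $1'$ both strictly prefer $e=1$ to $e=0$ after each of $L$ and $R$. By (C.2), they receive $e=1$ with the same probability after $L$, and likewise after $R$. Thus
$$c=(v_1(L),v_1(R))\quad\text{and}\quad c'=(v_{1'}(L),v_{1'}(R))$$
satisfy $c\to c'$ almost surely.

By the hypothesis for $i=1$, the points $c$ and $c'$ have the same distribution. Let $F$ be its support. The support of $(c,c')$ is compact, lies in the relation $\to$, and projects onto $F$ in both coordinates. Every point of the nonempty set $F$ therefore has a successor in $F$. ∎

**Lemma C.4.** *Suppose there is no infinite trajectory. Then there is a finite period-2 mechanism with the following property. In any PBE of a game in which it is available, offering it at a history with a uniform belief gives the principal a strictly positive expected $W$.*

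*Proof.* Let $X=\{\hat v_\theta:v\in\mathcal V,\ \theta\in\Theta\}$, a compact set of positive unit vectors. Consider the linear subspace of $C(\mathcal V)$ consisting of the functions
$$v\mapsto\sum_{i=1}^3\big[f_i(\hat v_i)-f_i(\hat v_{i'})\big],\qquad f_1,f_2,f_3\in C(X). \tag{C.5}$$

Suppose it contains no strictly positive function. The strictly positive functions form an open convex cone. By the Hahn–Banach and Riesz theorems, some probability measure on $\mathcal V$ then integrates every function in (C.5) to zero. By Lemma C.3 there is an infinite trajectory, a contradiction.

Hence there are $f_i$ with $|f_i|\leq1$ for which (C.5) is at least some $\beta>0$ on $\mathcal V$. Choose $\rho>0$ so that each $f_i$ varies by less than $\beta/6$ between points at distance at most $\rho$.

Let the messages be the points of a finite $\rho$-net of $X$, and let the output be constant. Message $m$ gives:

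- project $z$ with probability $m(z)/6$;
- bet $(i,\operatorname{sign}f_i(m))$ with probability $|f_i(m)|/6$, for $i=1,2,3$;
- $a^*$ with the remaining probability.

Consider any PBE continuation after this mechanism, and let $v_\theta(z)$ be type $\theta$'s value after project $z$. To conclude, we need every type to participate and $v\in\mathcal V$.

*Participation.* Take any period-3 history after a project, with any belief. The principal can secure 0 by offering a fixed term, which every type strictly prefers to $a^*$. Since $a^*$ gives him $-1$, it has probability zero under his belief. Some type in the support of that belief therefore receives a term with probability one. Every type can imitate her and obtain a positive payoff. Thus $v_\theta(z)>0$ for all $\theta$ and $z$. Every message then gives a positive payoff, while rejection gives zero, so all types participate.

*Continuation values.* Every message gives every project with positive probability, so the posterior after each project has full support. By the previous paragraph, each type then receives a term with probability one. Let $\lambda^z_\theta$ be the distribution of this term given $\theta$ and $z$, averaged over all randomization. Each type obtains her value and can imitate any other type, so (C.2) holds and $v\in\mathcal V$.

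*The principal's payoff.* Type $\theta$ obtains $m\cdot v_\theta/6$ from message $m$. Since messages are unit vectors, any message $m_\theta$ that she sends is a point of the net nearest to $\hat v_\theta$. It is therefore within $\rho$ of $\hat v_\theta$. Projects and $a^*$ give the principal zero, so his expected payoff is
$$\frac1{36}\sum_{i=1}^3\big(\mathbb E f_i(m_i)-\mathbb E f_i(m_{i'})\big)>\frac1{36}\Big(\beta-6\cdot\frac\beta6\Big)=0 .\qquad∎$$

### C.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Existence was shown in Appendix C.2. Lemmas C.1 and C.2 give parts 1 and 2. They also give $\Pi_6=1$, because the enlarged machine has a run of six steps.

For part 3, suppose the machine is not immortal. By Lemma C.1 there is no infinite trajectory. Let $K\geq6$ be at least the number of messages in the mechanism of Lemma C.4. Suppose that entry has positive probability in a PBE of $G_k$, where $k\geq K$.

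At every period-2 history the principal can secure $W=0$ by offering $a^*$. Hence $\mathbb E[W\mid\text{entry}]\geq0$. Also $\mathbb E[U\mid\text{entry}]\geq1$. By (C.1), both inequalities are equalities, and the path after entry is almost surely $(r,\text{gift})$ or $(d,\text{repay})$.

We can therefore fix a period-2 history at which the principal's expected $W$ is zero and only these two paths occur. Each of them then has probability $1/2$. I claim that his belief $\mu$ at this history is uniform.

Each type in the support of $\mu$ obtains twice her probability of receiving $r$. The types can imitate one another, so this probability is the same for all of them. The distribution of the type conditional on $r$ is therefore $\mu$.

At almost every history that follows $r$, the principal gives the gift and obtains $-2$. If his belief there is $\mu'$, he could instead offer the guess $\hat\theta$. All types strictly prefer it to $a^*$, so he would obtain $-2+\mu'(\hat\theta)-1/6$. Thus $\mu'(\hat\theta)\leq1/6$ for every $\hat\theta$, and $\mu'$ is uniform. Averaging over these histories shows that $\mu$ is uniform.

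Lemma C.4 now gives a deviation with a strictly positive payoff, a contradiction. So entry has probability zero in every PBE, and $\Pi_k=0$. ∎

*Proof of Corollary 1.* By Theorem 2, computing $\Pi_\infty$ with error less than $1/2$ would decide immortality.

In each environment of Theorem 2, some finite $k\geq6$ satisfies $\Pi_k=\Pi_\infty$. Suppose an algorithm computes one. If the machine has a run of $k$ steps, then $\Pi_\infty=\Pi_k=1$, so the machine is immortal. Conversely, an immortal machine has such a run. A run of $k$ steps reads only cells within distance $k$ of the initial head position, so its existence can be checked in finite time. Immortality would again be decidable. ∎

### C.6 Proof of Proposition 2

By (1), it suffices to take a PBE $\tau$ of $G_N$, with payoff $w$ for the principal, and show that $\Pi_k\geq w$.

**The last period:** I first extend the last-period play of $\tau$ to mechanisms with more than $N$ messages. Faced with such a mechanism, let each type choose, among her best options, the first that is worst for the principal given her type.

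Form the $N$-message mechanism in which message $\theta$ gives the lottery chosen by type $\theta$, treating rejection as the lottery $a^*$. Each type's best payoff is the same in the two mechanisms. Each of her best options in the smaller one is therefore equivalent to a best option in the larger one. However $\tau$ breaks ties, the smaller mechanism gives the principal at least as much as the larger one. It is not a profitable deviation under $\tau$, so neither is the larger one. This settles the case $T=1$.

**The first period:** Let $T=2$. Choose a realization of the first public randomization and a period-1 mechanism $\mathbf M$ after which $\tau$ gives the principal at least $w$. Extend the play after $\mathbf M$ to $G_k$ as above.

Now take any PBE $\sigma$ of $G_k$. At each realization of the first public randomization at which $\sigma$ gives the principal less than $w$, let him offer $\mathbf M$, followed by this extended play. Keep $\sigma$ after all other mechanisms and at all other realizations.

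At the modified realizations, every other mechanism gives him less than $w$, because $\sigma$ is sequentially rational. The result is a PBE of $G_k$ with payoff at least $w$. ∎
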